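# A Short Proof of the Optimality of the Gaussian Information Bottleneck Curve

Claude

*Autonomous unpublished manuscript*

## 1 Introduction

Let $X$ and $Y$ be jointly Gaussian random vectors, with $X$ not constant. The information bottleneck problem asks how much a variable $T$, generated from $X$ by a channel $p(t|x)$, can reveal about $Y$ when it holds $I_x$ nats about $X$:

$$R(I_x)=\sup_{T\to X\to Y,\; I(T;X)=I_x} I(T;Y). \tag{1}$$

The alphabet of $T$ is arbitrary. Chechik, Globerson, Tishby and Weiss [4] solved the problem for Gaussian channels, where $T$ is a linear function of $X$ plus independent Gaussian noise. That is, they computed

$$R^G(I_x)=\sup_{T\to X\to Y,\; I(T;X)=I_x,\; p(t|x)\text{ Gaussian}} I(T;Y). \tag{2}$$

Globerson and Tishby [9] showed that this restriction costs nothing. We give an elementary proof of their theorem, with no assumption on dimensions or ranks.

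**Theorem 1** *For every $0\le I_x<\infty$, a Gaussian channel attains the supremum in Equation 1. In particular, $R(I_x)=R^G(I_x)$.*

All earlier proofs known to us rest on a substantial analytic result. The proof in [9], which extends the scalar case of Berger and Zamir [2], combines the entropy power inequality (EPI) with an induction over the segments of the curve. Other routes use Fisher information and estimation inequalities [7], or a general Gaussian extremality theorem (see [14]) of the kind proved by the doubling method [8]. The simplest route we know, found for example in [6], splits the problem into scalar problems, applies the EPI to each, and optimizes the allocation of rate among them. The EPI then needs its own proof, for instance by transport maps [13].

Our proof needs none of these three steps. We realize the relevant part of $X$ as the mean of $n$ noisy samples of the Gaussian solution $G$, and $Y$ as a noisy mean of the first $m$ samples. Given $G$ the samples are i.i.d., so their entropy is linear in their number. Given any competitor $T$ they are exchangeable, so their entropy is concave in their number. Comparing the two proves the theorem. The only information inequality used is data processing, which includes the fact that conditioning reduces entropy.

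The concavity is a case of Han's inequality [10], and we include its short proof. The closest earlier argument is that of Kamath and Nair [11], who proved $I(T;S_m)\le \frac mn I(T;S_n)$ for partial sums of i.i.d. variables with $T\to S_n\to S_m$. This corresponds to a constant $G$ and gives the tangent to the curve at the origin. The step added here is to make the samples i.i.d. only *conditionally on the candidate optimizer*, which gives every tangent in every dimension. Related uses of entropy subadditivity appear in [5, 12]. Obtaining a sharp nonlinear inequality from linear Gaussian ones at all scales is familiar from [3].

Section 2 fixes notation, and Section 3 puts $Y$ in signal-plus-noise form. Section 4 describes the Gaussian solution, and Section 5 proves that it is optimal. Two routine lemmas are proved in Section 6.

## 2 Notations and entropy properties

Logarithms are natural, and all Gaussian vectors are taken to have mean zero.

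**Notation 1** *For random vectors $V_1,\dots,V_n$, write $V^{(k)}=(V_1,\dots,V_k)$ and $\bar V_k=\frac1k(V_1+\dots+V_k)$.*

**Notation 2** *The vectors $V_1,\dots,V_n$ are called exchangeable given $T$ if permuting them does not change the law of $(T,V_1,\dots,V_n)$.*

We take differential entropies only of nonsingular Gaussian vectors $V$, conditioned on variables $W$ with $I(W;V)<\infty$. Hence

$$h(V|W)=h(V)-I(W;V) \tag{3}$$

is always finite. By Equation 3, the chain rule for entropy and the fact that conditioning reduces entropy follow from the chain rule and data processing for mutual information. They need no regularity of $W$.

## 3 Canonical representation

Call the pair $(X,Y)$ *degenerate* if $X$ and $Y$ are independent, or if some nonconstant scalar linear function of $Y$ is almost surely a linear function of $X$. The next lemma is ordinary linear regression, and is proved in Section 6.1. A general treatment of such reductions is given in [1].

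**Lemma 1** *Theorem 1 holds for degenerate pairs. For any other pair, $Y$ can be replaced by a linear function of itself, without changing $I(T;Y)$ for any chain $T\to X\to Y$, so that*

$$Y=U+Z,\qquad U\sim\mathcal N(0,S),\qquad Z\sim\mathcal N(0,\mathrm{Id}). \tag{4}$$

*Here $U$ is a linear function of $X$, the noise $Z$ is independent of $X$, and $S=\mathrm{diag}(s_1,\dots,s_r)$ with $r\ge1$ and $s_1\ge\dots\ge s_r>0$.*

We assume this form in Sections 4 and 5. If $T\to X\to Y$, then $Z$ is independent of $(T,X)$. Therefore

$$T\to U\to Y\qquad\text{and}\qquad I(T;U)\le I(T;X). \tag{5}$$

## 4 The structure of the Gaussian solution

We write the solution of [4] in its reverse water-filling form [15]. Fix a level $w>0$ and put

$$d_i=\min(s_i,w),\qquad D=\mathrm{diag}(d_1,\dots,d_r),\qquad a_i=1-d_i/s_i .$$

Define a Gaussian channel from $X$ to $G$ by

$$G_i=a_iU_i+\sqrt{a_id_i}\,\eta_i ,$$

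where the $\eta_i$ are independent standard Gaussians, independent of $(X,Y)$. Coordinates with $s_i\le w$ are zero. (If a nonsingular channel is wanted in Theorem 1, they can be filled with independent noise, which changes neither information.)

We have $\mathrm{Var}(G_i)=\mathrm{Cov}(G_i,U_i)=s_i-d_i$. So $G\sim\mathcal N(0,S-D)$, and the vectors $U-G$ and $Y-G$ are independent of $G$, with covariances $D$ and $D+\mathrm{Id}$. Since $I(G;X)=I(G;U)$, this gives

$$A(w):=I(G;X)=\frac12\sum_{i:\,s_i>w}\log\frac{s_i}{w},\qquad B(w):=I(G;Y)=\frac12\sum_{i:\,s_i>w}\log\frac{1+s_i}{1+w}. \tag{6}$$

Both functions are continuous. Also $A(s_1)=0$ and $A(w)\to\infty$ as $w\to0$, so $A$ takes every value in $[0,\infty)$.

## 5 Proof of Theorem 1

We show that no channel lies above the line of slope $w/(1+w)$ through the point $(A(w),B(w))$.

**Theorem 2** *For every $w>0$ and every chain $T\to X\to Y$ with $I(T;X)<\infty$,*

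$$I(T;Y)-B(w)\;\le\;\frac{w}{1+w}\,\bigl(I(T;X)-A(w)\bigr). \tag{7}$$

Theorem 1 follows by choosing $w$ with $A(w)=I_x$. Every $T$ with $I(T;X)=I_x$ then has $I(T;Y)\le B(w)$, and the Gaussian channel $G$ attains this value.

The proof of Theorem 2 uses the following case of Han's inequality, proved in Section 6.2.

**Lemma 2** *Let $V^{(n)}$ be a nonsingular Gaussian vector with $I(T;V^{(n)})<\infty$, and let $V_1,\dots,V_n$ be exchangeable given $T$. Then for $1\le m\le n$,*

$$h(V^{(m)}|T)\ge\frac mn\,h(V^{(n)}|T).$$

*Equality holds if $V_1,\dots,V_n$ are i.i.d. given $T$.*

**Proof of Theorem 2:** Both sides of Equation 7 are continuous in $w$, so we may assume that $w/(1+w)=m/n$ for integers $0<m<n$. Starting from $G\sim\mathcal N(0,S-D)$, form $n$ samples

$$V_k=G+\xi_k,\qquad \xi_k\sim\mathcal N(0,nD),\qquad k=1,\dots,n,$$

where $G,\xi_1,\dots,\xi_n$ are independent. Since $D$ is positive definite, $V^{(n)}$ is a nonsingular Gaussian vector.

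We first rebuild $(T,U,Y)$ from the samples. The mean $\bar V_n=G+\bar\xi_n$ has law $\mathcal N(0,S)$. Because

$$\mathrm{Cov}(\bar\xi_m,\bar\xi_n)=\mathrm{Cov}(\bar\xi_n)=D,$$

the difference $\bar V_m-\bar V_n=\bar\xi_m-\bar\xi_n$ is independent of $\bar V_n$, and its covariance is $(\frac nm-1)D=D/w\preceq\mathrm{Id}$. Take $Z'\sim\mathcal N(0,\mathrm{Id}-D/w)$ independent of everything so far, and set

$$U=\bar V_n,\qquad Y=\bar V_m+Z'.$$

This pair has the law in Equation 4. Now draw $T$ from $U$ through the channel $p(t|u)$ induced by $p(t|x)$, conditionally independently of all the other variables. By Equation 5, the triple $(T,U,Y)$ has its original law.

The variable $T$ depends on the samples only through their mean, so they are exchangeable given $T$. Data processing and Equation 5 give

$$I(T;V^{(n)})=I(T;U)\le I(T;X),\qquad I(T;V^{(m)})\ge I(T;Y). \tag{8}$$

For $G$, the corresponding relations are equalities. Indeed, the residuals $V_j-\bar V_k$, $j\le k$, are uncorrelated with $(G,\bar V_k)$ and hence independent of it. So

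$$I(G;V^{(k)})=I(G;\bar V_k)=\frac12\sum_{i:\,s_i>w}\log\Bigl(1+\frac kn\cdot\frac{s_i-w}{w}\Bigr).$$

Substituting $k/n=1$ and $k/n=w/(1+w)$, we get

$$I(G;V^{(n)})=A(w),\qquad I(G;V^{(m)})=B(w). \tag{9}$$

Finally, apply Lemma 2 to $T$, and its equality case to $G$. Together with Equations 3, 8 and 9, this yields

$$\begin{aligned}
I(T;Y)-B(w)&\le I(T;V^{(m)})-I(G;V^{(m)})\\
&=h(V^{(m)}|G)-h(V^{(m)}|T)\\
&\le\frac mn\Bigl(h(V^{(n)}|G)-h(V^{(n)}|T)\Bigr)\\
&=\frac mn\Bigl(I(T;V^{(n)})-I(G;V^{(n)})\Bigr)\\
&\le\frac mn\bigl(I(T;X)-A(w)\bigr).\qquad\square
\end{aligned}$$

The proof did not assume the formula for $R^G$ from [4], and it recovers that formula. Put $\lambda_i=1/(1+s_i)$. These are the eigenvalues below one of $\mathrm{Cov}(Y|X)\,\mathrm{Cov}(Y)^{-1}$. For $I_x=A(w)>0$, let $k$ be the number of indices with $s_i>w$. Eliminating $w$ from Equation 6 gives the expression used in [9]:

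$$R(I_x)=I_x-\frac k2\log\left(\prod_{i=1}^k(1-\lambda_i)^{1/k}+e^{2I_x/k}\prod_{i=1}^k\lambda_i^{1/k}\right).$$

## 6 Proof of Lemmas

### 6.1 Proof of Lemma 1

Let $L$ be a nonconstant scalar linear function of $X$, and let $T=cL+\eta$, with $\eta$ an independent standard Gaussian. Then

$$I(T;X)=I(T;L)=\tfrac12\log\bigl(1+c^2\,\mathrm{Var}(L)\bigr),$$

which equals $I_x$ for a suitable $c$. If $X$ and $Y$ are independent, this channel is optimal because every channel has $I(T;Y)=0$. If $L$ can be chosen to be a function of $Y$ as well, then $I(T;Y)\ge I(T;L)=I_x$, which is the most that data processing allows. This settles the degenerate pairs.

For any other pair, delete redundant coordinates of $Y$ until its covariance is nonsingular. Write $Y=U+Z$ with $U=E[Y|X]$, so that $U$ is linear in $X$ and $Z$ is independent of $X$. The covariance of $Z$ is nonsingular: if $b^{\top}Z=0$ with $b\ne0$, then $b^{\top}Y=b^{\top}U$ and the pair is degenerate.

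Apply an invertible linear map to $Y$ that makes $\mathrm{Cov}(Z)=\mathrm{Id}$, and then an orthogonal map that makes $\mathrm{Cov}(U)$ diagonal with nonincreasing entries. The coordinates of $Y$ with $\mathrm{Var}(U_i)=0$ are pure noise. They are independent of $T$ and the remaining coordinates taken together, so they can be deleted. At least one coordinate remains, since $X$ and $Y$ are not independent. $\square$

### 6.2 Proof of Lemma 2

Let $c_k=h(V_k|V^{(k-1)},T)$, so that $h(V^{(k)}|T)=c_1+\dots+c_k$. Dropping $V_1$ from the conditioning and then using exchangeability gives

$$c_{k+1}\le h(V_{k+1}|V_2,\dots,V_k,T)=c_k .$$

Hence the average of $c_1,\dots,c_m$ is at least the average of $c_1,\dots,c_n$. If the $V_k$ are i.i.d. given $T$, all the $c_k$ are equal. $\square$
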